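# On the Minimax Estimation of the Chernoff Mixing Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chernoff information of two distributions is found by optimizing over a mixing parameter $s^*$. Aksoy and Jung recently estimated both quantities from samples by bisection. They left the rates open and suggested that $s^*$ may suffer less from the dimension than the information does. We determine the minimax rates of both, globally and as the distributions approach each other, for $\beta$-Hölder densities on $[0,1]^d$ that are bounded away from zero. Although $s^*$ is undefined when the distributions coincide, it can be estimated uniformly without any separation assumption. The optimal rate is $n^{-4\beta^2/((2\beta+d)(4\beta+d))}$, so the exponent of the sample complexity is quadratic in $d$, whereas for the information it is linear. This rate is attained without knowing $\beta$ and with no logarithmic loss. We also find the optimal resolution of a single bisection step. The same results hold for the capacity and the optimal input of a binary-input channel.

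## I. Introduction

Suppose that $N$ independent draws come from one of two known distributions $P\ne Q$, with densities $p$ and $q$. The smallest Bayes error in deciding between them is $e^{-NC+o(N)}$ [2], where the **Chernoff information** $C$ is given by
$$
C=C(P,Q):=\max_{s\in[0,1]}-\log C_s,\qquad C_s:=\int p^sq^{1-s}.
$$
The maximizer $s^*$ is the **mixing parameter**. It is the unique root of the increasing function $D_s:=\partial_s\log C_s$. It identifies the geometric mixture of $P$ and $Q$ that is equally far from both in Kullback–Leibler divergence [3], and it serves as the weight in Chernoff fusion [4].

We study the case where $P$ and $Q$ are unknown and $n$ independent samples from each are available. For densities of smoothness $\beta$ in dimension $d$, put
$$
a:=\frac{\beta}{2\beta+d},\qquad b:=\frac{4\beta}{4\beta+d},\qquad
R_n(t):=\min\Big\{1,\ \frac1{\sqrt{nt}}+\frac{n^{-b}}{t}\Big\}.
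$$
Here $a$ is the classical exponent for estimating a density at a point, and $b$ is the one associated with quadratic functionals.

We prove that, among pairs with $C$ of order $t$, the optimal errors are of order
$$
t\,R_n(t)\ \text{ for } C,\qquad\qquad t^a\,R_n(t)\ \text{ for } s^*.
$$
Thus $s^*$ is at no level easier to estimate than $C$. Its error peaks at $t=n^{-b}$, where the two classical exponents multiply and give $n^{-ab}$.

## II. Related Work

### A. Sample-Based Estimation of Chernoff Information

Aksoy and Jung [1] differentiate the nearest-neighbor estimator of $C_s$ due to Póczos and Schneider [5] and use it in Nielsen's bisection [3]. They prove consistency for each fixed pair and leave finite-sample rates to future work. In one experiment, the error in $s^*$ hardly changes with the dimension. As a possible explanation, they note that bisection uses only the sign of $D_s$. That suggestion is our starting point. We know of no earlier minimax analysis of $s^*$.

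### B. Estimation of Integral Functionals

For fixed $s$, Krishnamurthy et al. [6] estimate $C_s$ at rate $n^{-1/2}+n^{-3a}$ and prove the lower bound $n^{-1/2}+n^{-b}$. They anticipate that higher-order corrections can close the gap for $\beta<d/4$, and our bounds confirm this. Root-$n$ estimators of two-sample functionals under other assumptions appear in [7], [8]. Global bounds of this kind do not determine the rate for $s^*$, because the curvature of $C_s$ vanishes as $P$ approaches $Q$.

We use several established ideas:

- Taylor expansion around a pilot estimate, with an unbiased treatment of the projected quadratic term, comes from [9]–[11].
- Multiresolution truncation of higher-order terms comes from [12], [13]. The exponents in (11) also occur in the estimation of even $L_j$ norms [14].
- Random-sign perturbations go back to Ingster [15].
- Our selection of the smoothness is a variant of Lepski's method [16].

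The contribution here is the rate theory for $s^*$, including free adaptation and the resolution of the sign of $D_s$.

## III. Proposed Estimator

Let the densities on $[0,1]^d$ take values in $[c_-,c_+]$, and write $\gamma=\beta/d$. The formal assumptions are in Section IV. We first separate the part of $C_s$ that is always optimized at $1/2$ from the part that moves the optimum. Set
$$
w=\frac{p+q}2,\qquad g=\frac{p-q}2,\qquad \kappa_s(z)=1+(2s-1)z-(1+z)^s(1-z)^{1-s}.
$$
Then $J(s):=1-C_s=\int w\,\kappa_s(g/w)$. Its maximizer is $s^*$, and $J'(s)$ has the sign of $-D_s$. The function $\kappa$ is smooth on $[0,1]\times(-1,1)$ and has three properties.

- **(K1)** $\kappa_0=\kappa_1=0$ and $\kappa_s(z)=\kappa_{1-s}(-z)$.
- **(K2)** $\kappa_s(z)=2s(1-s)z^2+z^3r_s(z)$, where $r$ is smooth and $\partial_sr_s(0)|_{s=1/2}\neq0$.
- **(K3)** $-\partial_s^2\kappa_s(z)$ lies between two positive multiples of $z^2$ when $z$ ranges over a compact subset of $(-1,1)$.

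Indeed, expansion gives $r_s(0)=\frac23s(1-s)(2s-1)$, whose derivative at $1/2$ is $1/3$. Also $-\partial_s^2\kappa_s(z)=(1+z)^s(1-z)^{1-s}\log^2\frac{1+z}{1-z}$.

By (K2),
$$
J(s)=2s(1-s)V+U(s),\qquad V=\int\frac{g^2}{w},\qquad U(s)=\int\frac{g^3}{w^2}\,r_s(g/w). \tag{1}
$$
We will estimate $U$ more accurately than $V$, by a factor of about $\|g\|_\infty$.

**Pilot.** For $m\in\{1,2^d,4^d,\dots\}$, divide the domain into $m$ equal cubes. Let $\Pi_m$ be the orthogonal projection onto piecewise polynomials of a fixed degree at least $\beta$. It acts on signed measures through its kernel.

Fix an integer $K$ with $a(K+1)>2$, and split each sample into equal folds $0,\dots,K$, discarding any remainder. On each fold, the half-sum and half-difference of the two empirical measures are unbiased for $w$ and $g$. Put
$$
m_0\asymp(n/\log n)^{1/(2\gamma+1)},\qquad \varepsilon_n=(\log n/n)^a .
$$
Applying $\Pi_{m_0}$ to these measures on fold $0$ gives the pilot $(\tilde w,\tilde g)$.

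**Products of residuals.** Let each of $e_1,\dots,e_j$ be $w-\tilde w$ or $g-\tilde g$. Let $\hat e_i$ be the corresponding empirical measure on fold $i$, minus the pilot. Given the pilot, the $\hat e_i$ are independent and have means $e_i$.

For a known bounded function $h$, we estimate $\int h\,e_1\cdots e_j$ as follows. For $j=1$, use $\int h\,d\hat e_1$. For $j=2$, take $M\asymp n^{2/(4\gamma+1)}$ and use
$$
\int h\,(\Pi_M\hat e_1)\,d\hat e_2+\int h\,(\Pi_M\hat e_2)\,d\hat e_1-\int h\,(\Pi_M\hat e_1)(\Pi_M\hat e_2). \tag{2}
$$
For $j\ge3$, consider the resolutions from $m_0$ up to $m_{\max}\asymp n^{2/\gamma}$. Write $\Delta_{m_0}=\Pi_{m_0}$, and $\Delta_m=\Pi_m-\Pi_{m/2^d}$ for $m>m_0$. Use
$$
\sum_{m_1\cdots m_j/\max_i m_i\,\le\, H_j}\ \int h\prod_{i=1}^j\Delta_{m_i}\hat e_i,
\qquad H_j=n^{j(j-1)/(j-1+2\gamma j)}. \tag{3}
$$

**Integral functionals.** To estimate $\int\varphi(w,g)$, expand $\varphi$ to order $K$ around $(\tilde w,\tilde g)$. Keep the constant term and estimate every other term as above. Applied to (1), this gives $\hat V$, $\hat U(s)$ and
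$$
\hat J(s)=2s(1-s)\hat V+\hat U(s).
$$

The algorithm uses the convex set $\mathcal U=\{(w,g):c_-/2\le w\pm g\le2c_+\}$ and two constants $A_0,A_1$ from Lemma 1.

> **Algorithm 1: Bisection in a data-driven bracket**
>
> 1. Compute the pilot. If it takes a value outside $\mathcal U$, return $\hat s=1/2$ and $\hat C=0$.
> 2. Set $[s_-,s_+]=\{s\in[0,1]:|s-\tfrac12|\le A_1(\|\tilde g\|_\infty+A_0\varepsilon_n)\}$.
> 3. While $s_+-s_->n^{-2}$, let $s$ be the midpoint. Set $s_-\leftarrow s$ if $\hat J'(s)>0$, and $s_+\leftarrow s$ otherwise.
> 4. Let $\hat s$ be the final midpoint. Clip $\hat J(\hat s)$ to $[0,1-c_-]$, and return $\hat s$ and $\hat C=-\log(1-\hat J(\hat s))$.

## IV. Minimax Rates

Fix $d\ge1$, $\beta>0$, $L>1$ and $0<c_-<1<c_+$.

**Assumption 1 (Bounded densities).** The densities live on $[0,1]^d$ and satisfy $c_-\le p,q\le c_+$.

**Assumption 2 (Smoothness).** Their derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$. Those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

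Let $\mathcal P=\mathcal P(\beta)$ consist of all such pairs with $P\ne Q$, and let $\mathcal P_t$ be the subclass with $t\le C\le2t$. Constants in $\lesssim$ and $\asymp$ depend only on $d,\beta,L,c_\pm$. Throughout, $n$ exceeds a constant of the same kind.

We need four lemmas, which are proved in the appendices.

**Lemma 1 (Basic estimates).** *Uniformly over $\mathcal P$ and $s\in[0,1]$,*
$$
-J''(s)\asymp V\asymp C\asymp\|g\|_2^2,\qquad \|g\|_\infty\lesssim C^a,\qquad |s^*-\tfrac12|\le A_1\|g\|_\infty
$$
*for a constant $A_1$. For a constant $A_0$, the event*
$$
\Omega=\{\|\tilde w-w\|_\infty\le A_0\varepsilon_n,\ \|\tilde g-g\|_\infty\le A_0\varepsilon_n\}
$$
*has probability at least $1-n^{-2}$.*

**Lemma 2 (Products).** *There is $\eta\in(0,a-ab)$ with the following property. Conditionally on any pilot in $\Omega$, the estimator of $\int h\,e_1\cdots e_j$ has root mean squared error at most a constant times*
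$$
\|h\|_2\,n^{-1/2}\quad(j=1),\qquad \|h\|_\infty\, n^{-b}\quad(j=2),\qquad \|h\|_\infty\, n^{-b-ab-\eta}\quad(3\le j\le K).
$$

**Lemma 3 (Error of Algorithm 1).** *For every pair in $\mathcal P$,*
$$
\mathbb E|\hat C-C|\lesssim\sqrt{C/n}+n^{-b},\qquad
\mathbb E|\hat s-s^*|\lesssim\big(\|g\|_\infty+n^{-ab-\eta}\big)R_n(C).
$$
*If $\beta$ ranges over a compact subinterval of $(0,\infty)$, then $\eta$ and all constants can be chosen uniformly. The bounds for the algorithm tuned to $\beta$ remain valid for pairs of any larger smoothness in that interval.*

**Lemma 4 (Hard pairs).** *There are $\tau,t_0>0$ with the following property. Let $0<t\le t_0$, and let*
$$
v=\tau^2\min\{t,\sqrt{t/n}\}\qquad\text{or}\qquad v=\tau^2\min\{t,n^{-b}\}.
$$
*Then $\mathcal P_t$ contains a pair with $(C,s^*)=(C^0,s_0)$, and a finite family of pairs sharing the values $(C^1,s_1)$, such that:*

1. *The laws of the data under the first pair and under the uniform mixture of the family are within total variation $1/4$.*
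2. *We have $\frac12<s_1<s_0$, and*
$$
s_0-\tfrac12\asymp t^a,\qquad s_0-s_1\gtrsim t^{a-1}v,\qquad C^1-C^0\gtrsim v.
$$
3. *For fixed $n$ and either choice of $v$, the numbers $s_0,s_1$ are continuous in $t$.*

The idea of Lemma 4 is to use two scales. A narrow skewed bump moves $s^*$ away from $1/2$ by order $t^a$. A symmetric perturbation, too weak to detect, then adds curvature to $J$ and pulls $s^*$ back.

### A. Local and Global Rates

**Theorem 5.** *Uniformly over $0<t\le t_0$,*
$$
\inf_{\hat C}\sup_{\mathcal P_t}\mathbb E|\hat C-C|\asymp tR_n(t),\qquad
\inf_{\hat s}\sup_{\mathcal P_t}\mathbb E|\hat s-s^*|\asymp t^aR_n(t). \tag{4}
$$
*Over the whole class,*
$$
\inf_{\hat C}\sup_{\mathcal P}\mathbb E|\hat C-C|\asymp n^{-1/2}+n^{-\frac{4\beta}{4\beta+d}},\qquad
\inf_{\hat s}\sup_{\mathcal P}\mathbb E|\hat s-s^*|\asymp n^{-\frac{4\beta^2}{(2\beta+d)(4\beta+d)}}. \tag{5}
$$
*Algorithm 1 attains (5), and it attains (4) simultaneously for all $t\ge n^{-b}$.*

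*Proof.* For $t\ge n^{-b}$, the upper bounds in (4) follow from Lemma 3 and $\|g\|_\infty\lesssim t^a$. For $t<n^{-b}$, we have $R_n(t)=1$, and the constant estimators $0$ and $1/2$ suffice by Lemma 1.

If two laws are within total variation $1/4$ and their parameter values differ by $\delta$, then the two expected absolute errors of any estimator sum to at least $3\delta/4$. Apply this to Lemma 4. The larger choice of $v$ has order $tR_n(t)$, which gives both lower bounds in (4).

For (5), use Lemma 3 and the boundedness of $C$ on $\mathcal P$. The bound for $C$ is matched at $t=t_0$. For $s^*$, we have $t^aR_n(t)=t^a$ when $t\le n^{-b}$. Beyond that point,
$$
t^aR_n(t)\asymp n^{-1/2}t^{a-1/2}+n^{-b}t^{a-1}, \tag{6}
$$
and the right side decreases because $a<1/2$. The supremum therefore has order $n^{-ab}$ and is matched at $t=n^{-b}$. ∎

### B. Unknown Smoothness

Unknown smoothness costs a logarithmic factor for quadratic functionals at low smoothness [17], and an iterated logarithm for detection [18]. The worst pairs in (5) lie at the detection boundary, yet the global rate for $s^*$ carries no such penalty.

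**Theorem 6.** *Fix $0<\beta_-<\beta_+$. There is one estimator $\check s$ such that, uniformly over $\beta\in[\beta_-,\beta_+]$,*
$$
\sup_{\mathcal P(\beta)}\mathbb E|\check s-s^*|\lesssim n^{-a(\beta)b(\beta)}.
$$

*Proof.* Put $x(\beta)=a(\beta)b(\beta)$. Define $\beta_-=\beta_0<\beta_1<\cdots$ by
$$
\rho_k:=n^{-x(\beta_k)}=2^{-k}n^{-x(\beta_-)},
$$
for as long as $\beta_k\le\beta_+$. Let $\ell$ be the last index with $\beta_\ell\le\beta$. Then $\rho_\ell\le2n^{-x(\beta)}$.

Let $\hat s_k$ be the output of Algorithm 1 tuned to $\beta_k$, where $k\le\ell$. The bound $\|g\|_\infty\lesssim C^{a(\beta)}$ holds with the true smoothness. Lemma 3 and the maximization in (6) therefore give
$$
\mathbb E|\hat s_k-s^*|\lesssim n^{-a(\beta)b(\beta_k)}+n^{-\eta}\rho_k\lesssim\rho_k\,2^{-c(\ell-k)} \tag{7}
$$
for a constant $c>0$. To check the last step, note that $a'$ and $b$ are bounded below by positive constants on $[\beta_-,\beta_+]$, while $x'$ is bounded above. Hence
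$$
(a(\beta)-a(\beta_k))\,b(\beta_k)\ge c\,(x(\beta_\ell)-x(\beta_k)).
$$
The term $n^{-\eta}\rho_k$ is handled by $2^{\ell-k}\le n$ and taking $c\le\eta$.

Fix an integer $N\ge2$ with $Nc\ge2$, and split the data into $2N-1$ equal blocks. For every $k$, let $\bar s_k$ be the median of the blockwise copies of $\hat s_k$. Splitting changes only the constant in (7). The median can miss an interval only if $N$ copies miss it. Thus Markov's inequality gives, for $k\le\ell$ and $y\ge1$,
$$
\mathbb P(|\bar s_k-s^*|>y\rho_k)\lesssim y^{-N}4^{-(\ell-k)}.
$$
With $I_k=[\bar s_k-\rho_k,\bar s_k+\rho_k]$, integration over $y$ yields
$$
\mathbb E\operatorname{dist}(s^*,I_k)\lesssim\rho_k4^{-(\ell-k)}=\rho_\ell\,2^{-(\ell-k)}.
$$

Define $\check s$ by starting at $1/2$ and projecting successively onto all the $I_k$, in decreasing order of $k$. After the projection onto $I_\ell$, the error is at most $2\rho_\ell+\operatorname{dist}(s^*,I_\ell)$. Each later projection is 1-Lipschitz, so it adds at most $\operatorname{dist}(s^*,I_k)$. Summing gives $\mathbb E|\check s-s^*|\lesssim\rho_\ell$. ∎

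### C. Resolution of the Bisection

We now ask whether needing only a sign helps. For a query point $s$, call $\varepsilon>0$ *achievable* if some test returns the sign of $D_s$ with probability at least $3/4$ for every pair in $\mathcal P$ with $|s^*-s|\ge\varepsilon$. Let $\omega_n(s)$ be the infimum of the achievable values.

**Theorem 7.** *There is $\sigma_0>0$ such that, uniformly over $\sigma=|s-\frac12|\le\sigma_0$,*
$$
\omega_n(s)\asymp
\begin{cases}
(\log n/n)^a,&\sigma\le(\log n/n)^a,\\[2pt]
\sigma,&(\log n/n)^a\le\sigma\le n^{-ab},\\[2pt]
n^{-1/2}\sigma^{-d/(2\beta)}+n^{-b}\sigma^{-1-d/\beta},&\sigma\ge n^{-ab}.
\end{cases}
$$

So the first step of a bisection, at $s=1/2$, is polynomially easier than estimating $s^*$. A step at distance $n^{-ab}$ from $1/2$ is already as hard as the whole problem.

*Proof.* **Upper bound near $1/2$.** By (1), $J'(1/2)=\int\varphi(w,g)$, where $\varphi$ is $g^3$ times a smooth function. Put
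$$
\hat B=\int\varphi(\tilde w,\tilde g)\,\mathbf 1\{|\tilde g|>2A_0\varepsilon_n\},
$$
with $\hat B=0$ if the pilot leaves $\mathcal U$. Work on $\Omega$.

Where the indicator vanishes, $|g|\le3A_0\varepsilon_n$, so $|\varphi(w,g)|\lesssim\varepsilon_ng^2$. Elsewhere $|g|\ge A_0\varepsilon_n$, so $|\tilde g|\le2|g|$. There the mean value theorem gives $|\varphi(\tilde w,\tilde g)-\varphi(w,g)|\lesssim\varepsilon_ng^2$. Consequently,
$$
|\hat B-J'(1/2)|\lesssim\varepsilon_nV.
$$
Since $|J'(1/2)|\asymp V|s^*-\frac12|$, the sign of $\hat B$ equals that of $s^*-\frac12$ whenever $|s^*-\frac12|\ge A\varepsilon_n$, for a large constant $A$. Hence $\omega_n(s)\le\sigma+A\varepsilon_n$. This proves the upper bound for $\sigma\le A'n^{-ab}$, for any fixed $A'$.

**Upper bound away from $1/2$.** For $\sigma>A'n^{-ab}$, use the sign of $s-\hat s$. If $|s^*-\frac12|<\sigma/2$, then $|s^*-s|>\sigma/2$. For large $A'$, the test then succeeds by (5) and Markov's inequality.

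Otherwise Lemma 1 gives $C\gtrsim\sigma^{1/a}$. By Lemma 3, the expected error of $\hat s$ is at most a constant times (6) evaluated at $t=\sigma^{1/a}$. That is the third expression in the theorem, and Markov's inequality applies again.

**Lower bounds.** By exchanging $P$ and $Q$, assume $s\ge1/2$. In Lemma 4, the quantity $(s_0+s_1)/2-\frac12$ is continuous in $t$ and has order $t^a$. For $0<\sigma\le\sigma_0$ and either choice of $v$, we can therefore choose $t\asymp\sigma^{1/a}$ with $(s_0+s_1)/2=s$.

The two hypotheses then have opposite signs of $D_s$. A successful test would force their total variation distance to be at least $1/2$. Using both choices of $v$, we obtain
$$
\omega_n(s)\gtrsim\sigma R_n(\sigma^{1/a}).
$$
This proves the lower bound for $\sigma\ge c\,\varepsilon_n$, for any fixed $c>0$.

For smaller $\sigma$, divide the domain into $m$ equal cubes, where $m$ is the least $d$-th power with $m^{2\gamma+1}\ge n/\log n$. Choose one cube $E$ uniformly. With the normalized skewed bump $\psi_E$ of Appendix B and a small constant $\tau>0$, take
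$$
p=1+g,\qquad q=1-g,\qquad g=\pm\tau m^{-\gamma-1/2}\psi_E .
$$
These pairs belong to $\mathcal P$. The calculation in (13) shows that $s^*-\frac12$ has the chosen sign and magnitude of order $m^{-\gamma}\asymp\varepsilon_n$.

For either sign, the mixture over $E$ has $\chi^2$-divergence from the data law for $p=q=1$ equal to
$$
m^{-1}\big((1+\|g\|_2^2)^{2n}-1\big)\le m^{-1}n^{2\tau^2}\longrightarrow0 .
$$
The total variation distance between the two mixtures therefore tends to zero. If $\sigma\le c\,\varepsilon_n$ with $c$ small, their roots lie on opposite sides of $s$, at distance of order $\varepsilon_n$. ∎

## V. Examples

### A. Lipschitz Densities

For $\beta=1$, worst-case accuracy $\varepsilon$ requires order $\varepsilon^{-k}$ samples, with $k$ as in the table. The middle row carries an additional factor $\log(1/\varepsilon)$.

| Task | General $d$ | $d=1$ | $d=4$ | $d=8$ | $d=32$ |
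|---|---|---|---|---|---|
| Estimate $C$ | $\max\{2,1+d/4\}$ | 2 | 2 | 3 | 9 |
| Decide the first bisection step | $2+d$ | 3 | 6 | 10 | 34 |
| Estimate $s^*$ | $(2+d)(1+d/4)$ | 3.75 | 12 | 30 | 306 |

### B. Binary-Input Channels

View $P$ and $Q$ as the output laws of a channel with two input symbols.

**Corollary 8.** *Theorems 5–7 remain true when $C$ is the channel capacity, $s^*$ is the capacity-achieving probability of the first symbol, and $-D_s$ is the derivative of the mutual information. In the last step of Algorithm 1, take $\hat C$ to be $\hat J(\hat s)$ clipped to $[0,1]$.*

*Proof.* Put $\Lambda(z)=(1+z)\log(1+z)$. The mutual information is $J(s)=\int w\,\kappa_s(g/w)$, now with
$$
\kappa_s(z)=s\Lambda(z)+(1-s)\Lambda(-z)-\Lambda((2s-1)z).
$$
Property (K1) is immediate. Expansion gives (K2), with $\partial_sr_s(0)|_{s=1/2}=-1/3$. Property (K3) follows from $-\partial_s^2\kappa_s(z)=4z^2/(1+(2s-1)z)$. The proofs use only these properties and the bi-Lipschitz map from $\max J$ to $C$, which is now the identity. ∎

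## VI. Conclusion

We have found the minimax rates for the Chernoff information and its mixing parameter, for every smoothness and dimension. At a fixed level of separation, the two rates agree. Without separation, the parameter is much harder, and the use of signs does not remove this difficulty.

These are worst-case statements, so they do not contradict the experiment on product densities in [1]. The hardest pairs also have small Chernoff information, which is why a poor estimate of $s^*$ need not spoil the estimate of $C$.

Our results assume a known cubic support and densities bounded away from zero. Constants have not been optimized and depend on $d$. Adaptation to $\beta$ is proved only for the global risk of $s^*$.

## Appendix A. Proofs of Lemmas 1–3

The kernel of $\Pi_m$ is bounded by a constant times $m$ and vanishes unless its arguments lie in the same cube. Together with Taylor's theorem, this gives
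$$
\|\Pi_mF\|_\infty\lesssim\min\{\|F\|_\infty,\sqrt m\,\|F\|_2\},\qquad
\|u-\Pi_mu\|_\infty\lesssim m^{-\gamma}\quad(u=w,g). \tag{8}
$$
Since the densities are bounded, conditionally on the pilot we also have
$$
\operatorname{Var}\int F\,d\hat e_i\lesssim\frac{\|F\|_2^2}{n},\qquad
\operatorname{Var}\big(\Pi_m\hat e_i(x)\big)\lesssim\frac mn . \tag{9}
$$
Finally, the chosen resolutions satisfy $m_0\le M$ and
$$
\varepsilon_n^2\asymp m_0^{-2\gamma}\asymp\frac{m_0\log n}{n}\lesssim\frac Mn,\qquad
M^{-2\gamma}\asymp\frac{\sqrt M}{n}\asymp n^{-b}. \tag{10}
$$

### A. Proof of Lemma 1

The ratio $g/w$ stays in a compact subset of $(-1,1)$. Hence (K3) gives $-J''\asymp V\asymp\|g\|_2^2$. Since $J(0)=J(1)=0$, it follows that $\max J\asymp V$. Also $1-J(s)=C_s\ge c_-$, so $C=-\log(1-\max J)\asymp V$.

By (8), $\|g\|_\infty\lesssim m^{-\gamma}+\sqrt{mV}$. As $V\le1$, we may choose $m\asymp V^{-1/(2\gamma+1)}$, which gives $\|g\|_\infty\lesssim V^a$. By (1),
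$$
|s^*-\tfrac12|\asymp\frac{|J'(1/2)|}{V}=\frac{|U'(1/2)|}{V}\lesssim\|g\|_\infty .
$$

On each cube, expand the pilot in a fixed polynomial basis rescaled to that cube. Each coefficient is an average of independent variables with bound $O(m_0)$ and variance $O(m_0)$. Bernstein's inequality and a union bound give a uniform deviation $O(\sqrt{m_0\log n/n})$ with probability at least $1-n^{-2}$. The bias is $O(m_0^{-\gamma})$. Both are $O(\varepsilon_n)$ by (10). ∎

### B. Proof of Lemma 2

Condition on a pilot in $\Omega$. The case $j=1$ is (9).

**Case $j=2$.** The projection $\Pi_M$ fixes the pilot. The absolute bias of (2) is therefore
$$
\Big|\int h\,(e_1-\Pi_Me_1)(e_2-\Pi_Me_2)\Big|\lesssim\|h\|_\infty M^{-2\gamma}.
$$
For the first term of (2), condition also on $\hat e_1$. By (9), the expected conditional variance is at most a constant times
$$
n^{-1}\,\mathbb E\|h\,\Pi_M\hat e_1\|_2^2\lesssim\|h\|_\infty^2\,n^{-1}(\varepsilon_n^2+M/n).
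$$
The conditional mean is $\int\Pi_M(he_2)\,d\hat e_1$, whose variance is $O(\|h\|_\infty^2\varepsilon_n^2/n)$. The second term is symmetric. The third obeys the same bounds because $\Pi_M$ is a self-adjoint contraction in $L_2$. Now apply (10).

**Case $j\ge3$.** For every resolution in use, (8)–(10) give
$$
\|\Delta_me_i\|_\infty\lesssim m^{-\gamma},\qquad
\mathbb E\big(\Delta_m\hat e_i(x)\big)^2\lesssim m^{-2\gamma}+\frac mn\lesssim\frac{m\log n}{n}.
$$
Moreover, $e_i=\sum_m\Delta_me_i+O(n^{-2})$ uniformly, and there are $O(\log^jn)$ tuples of resolutions. Define
$$
b_j=\frac{\gamma j^2}{j-1+2\gamma j},\qquad\text{so that}\qquad
H_j^{-\gamma j/(j-1)}=\sqrt{H_j/n^j}=n^{-b_j}. \tag{11}
$$

Fix a tuple and relabel it so that $m_1\le\dots\le m_j$. If it is omitted from (3), then $m_1\cdots m_{j-1}>H_j$, and hence $m_j>H_j^{1/(j-1)}$. Its contribution to the bias is at most a constant times
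$$
\|h\|_\infty(m_1\cdots m_j)^{-\gamma}\le\|h\|_\infty n^{-b_j}.
$$

If the tuple is included, its estimation error telescopes as
$$
\sum_{k=1}^j\int(\Delta_{m_k}F_k)\,d(\hat e_k-e_k),\qquad
F_k=h\prod_{i<k}\Delta_{m_i}\hat e_i\prod_{i>k}\Delta_{m_i}e_i .
$$
The function $F_k$ is independent of $\hat e_k$, and $\Delta_{m_k}$ is an orthogonal projection. By (9), the second moment of the $k$-th summand is at most a constant times
$$
\frac{\|h\|_\infty^2}{n}\prod_{i<k}\frac{m_i\log n}{n}\prod_{i>k}m_i^{-2\gamma}.
$$
For $i>k$, use $m_i^{-2\gamma}\le m_0^{-2\gamma}\lesssim m_{i-1}\log n/n$. The last display is then at most a constant times
$$
\|h\|_\infty^2(\log n)^{j-1}\frac{m_1\cdots m_{j-1}}{n^j}\le\|h\|_\infty^2(\log n)^{j-1}n^{-2b_j}.
$$
Summing over tuples, the root mean squared error is $O\big(\|h\|_\infty(n^{-b_j}\log^{2j}n+n^{-2})\big)$.

The quantity $1/b_j=\gamma^{-1}(j^{-1}-j^{-2})+2/j$ decreases for $j\ge2$. Thus $b_j\ge b_3$, and $b_3<3/2$. Finally,
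$$
b_3-b-ab=\frac{\gamma(6\gamma+1)}{2(2\gamma+1)(3\gamma+1)(4\gamma+1)}>0 .
$$
Any $0<\eta<\min\{a-ab,\ b_3-b-ab\}$ proves the lemma. ∎

### C. Proof of Lemma 3

Put $S=\|g\|_\infty+n^{-ab-\eta}$ and $\rho=\sqrt{V/n}+n^{-b}$. Condition on a pilot in $\Omega$. For large $n$, it takes values in $\mathcal U$. Since $\eta<a-ab$, and by (10),
$$
\|\tilde g\|_\infty+\varepsilon_n\lesssim S,\qquad \|\tilde g\|_2/\sqrt n\lesssim\rho .
$$

Let $\varphi$ be $g^k$ times a smooth function, where $k\in\{2,3\}$. At the pilot, its first derivatives are $O(|\tilde g|^{k-1})$, its second derivatives are $O(|\tilde g|^{k-2})$, and its higher derivatives are bounded. The Taylor remainder is $O(\varepsilon_n^{K+1})=O(n^{-2})$. By Lemma 2, the estimator of $\int\varphi(w,g)$ has expected error $O(S^{k-2}\rho)$.

This estimator is a finite sum of integrals of derivatives of $\varphi$ against signed measures that do not depend on $\varphi$. It therefore commutes with differentiation in $s$. Apply the preceding bound to $V$ with $k=2$, and to $U(s),U'(s),U''(s)$ with $k=3$. The inequality $\sup_{[0,1]}|F|\le\int_0^1(|F|+|F'|)$ gives
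$$
\mathbb E|\hat V-V|\lesssim\rho,\qquad
\mathbb E\sup_s\big(|\hat U-U|+|\hat U'-U'|\big)\lesssim S\rho . \tag{12}
$$

By Lemma 1, the initial bracket contains $s^*$, and $|1-2s|\lesssim S$ throughout it. Let $Z$ be the supremum over this bracket of
$$
|\hat J'(s)-J'(s)|=\big|2(1-2s)(\hat V-V)+\hat U'(s)-U'(s)\big|.
$$
Then $\mathbb EZ\lesssim S\rho$ by (12).

Since $|J'(s)|\asymp V|s-s^*|$, every query farther than $AZ/V$ from $s^*$ receives the correct sign, for a constant $A$. Thus $s_-\le s^*+AZ/V$ and $s_+\ge s^*-AZ/V$ at all times. The output also stays in the initial bracket, so
$$
|\hat s-s^*|\lesssim\min\{S,Z/V\}+n^{-2}.
$$
Taking expectations gives the bound $S\min\{1,\rho/V\}+n^{-2}\lesssim SR_n(C)$.

For the information,
$$
|\hat C-C|\lesssim\sup_s|\hat J-J|+V|\hat s-s^*|^2,
$$
which has expectation $O(\rho)$. Both losses are bounded, so the complement of $\Omega$ adds only $O(n^{-2})$ to either risk.

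Smoothness entered only through (8), which remains valid for smoother pairs. On a compact range of $\beta$, one polynomial degree and one $K$ suffice, and all the strict inequalities between exponents hold with a uniform margin. This proves the last assertions. ∎

## Appendix B. Proof of Lemma 4

### A. Construction

Choose smooth functions $\psi,\chi$, compactly supported in the open unit cube, with
$$
\int\psi=0,\qquad\int\psi^2=\int\chi^2=1,\qquad\chi(\mathbf 1-x)=-\chi(x),
$$
and
$$
\lambda:=\partial_sr_s(0)\big|_{s=1/2}\int\psi^3>0 .
$$
For a cube $E$ of side $h$ and lower corner $x_E$, put $\psi_E(x)=h^{-d/2}\psi((x-x_E)/h)$. Define $\chi_E$ in the same way.

Take three cubes $B_1,B_2,B_3$ of side $1/3$ in the domain, with disjoint interiors. Let $E\subset B_1$ have side $h=t^{1/(2\beta+d)}$. All our pairs have the form $p=1+g$, $q=1-g$. The first pair uses
$$
g^0=\tau\sqrt t\,\psi_E+\sqrt{3t}\,\chi_{B_2}.
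$$
For $v=\tau^2\min\{t,\sqrt{t/n}\}$, the alternative is the single function
$$
g^1=\tau\sqrt t\,\psi_E+\sqrt{3t+v}\,\chi_{B_2}.
$$
For $v=\tau^2\min\{t,n^{-b}\}$, divide $B_3$ into $m=\lceil n^{2/(4\beta+d)}\rceil^d$ equal cubes $E_i$. The alternatives are
$$
g^\theta=g^0+\sqrt{v/m}\sum_{i=1}^m\theta_i\chi_{E_i},\qquad\theta\in\{-1,1\}^m .
$$

The bump on $E$ has height of order $\tau t^a=\tau h^\beta$. The bumps on the $E_i$ have height $O(\sqrt v)=O(\tau m^{-\gamma})$. Each function thus has mean zero and Hölder norm $O(\tau+\sqrt{t_0})$, so Assumptions 1 and 2 hold for small $\tau,t_0$.

Moreover, $3t\le V\le(3+2\tau^2)t$, and (1) gives $C=\frac V2(1+O(\|g\|_\infty))$. All the pairs therefore lie in $\mathcal P_t$.

### B. Distance Between the Data Laws

For the first alternative, $\|g^1-g^0\|_2^2\le v^2/(12t)\le\tau^4/n$. The Kullback–Leibler divergence between the data laws is therefore $O(\tau^4)$.

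For the second, the first pair satisfies $p=q=1$ on $B_3$. With independent uniform $\theta,\theta'$, the second moment of the mixture likelihood ratio is
$$
\mathbb E\Big(1+\frac vm\sum_i\theta_i\theta_i'\Big)^{2n}
\le\cosh(2nv/m)^m\le e^{2n^2v^2/m}\le e^{2\tau^4}.
$$
In both cases, a small fixed $\tau$ makes the total variation distance at most $1/4$.

### C. Separation of the Parameters

Let $J_0$ and $J_1$ denote $J$ under the first pair and under an alternative. Since $\chi$ and $-\chi$ have the same distribution of values, $J_1$ does not depend on $\theta$.

By (K1), $\partial_s\kappa_s(z)|_{s=1/2}$ is odd in $z$. Only the bump on $E$ therefore contributes to the derivative at $1/2$. By (K2), for small $t_0$,
$$
J_0'(1/2)=J_1'(1/2)=\tau^3t^{1+a}\big(\lambda+O(\tau t^a)\big)\asymp t^{1+a}. \tag{13}
$$
Both curvatures have order $t$. Hence $s_0-\frac12\asymp t^a$ and $s_1>\frac12$.

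Put $G=J_1-J_0$. The contribution of $E$ cancels. By (K1) and the symmetry of $\chi$,
$$
G(0)=G(1)=0,\qquad G(s)=G(1-s).
$$
By (K2), the $z$-derivative of $-\partial_s^2\kappa_s(z)$ is $8z+O(z^2)$. So if a small $z$ moves away from zero to a small $z'$, this function increases by at least $z'^2-z^2$. Both alternatives change $g^0$ pointwise in this way, and both increase $\int g^2$ by $v$. It follows that $-G''\ge v$, and hence
$$
G'(s_0)\le-v\,(s_0-\tfrac12),\qquad G(s_0)\ge\tfrac v2\,s_0(1-s_0)\gtrsim v .
$$

Since $J_1'(s_0)=G'(s_0)$ and $-J_1''\asymp t$, the first inequality gives $s_0-s_1\gtrsim t^{a-1}v$. The second gives
$$
C^1-C^0\ge\max J_1-\max J_0\ge G(s_0)\gtrsim v .
$$
Finally, for fixed $n$, the functions $J_0,J_1$ depend continuously on $t$, uniformly in $s$. They are strictly concave, so their maximizers are continuous in $t$ as well. ∎
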